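# EXACT ASYMPTOTICS FOR RANDOM SAMPLING OF MULTIVARIATE TRIGONOMETRIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample the trigonometric polynomials of degree $M$ in $d$ variables, a space of dimension $D$, at $r$ independent uniform points, and study the probability that the sampling inequality with constants $(1\pm\mu)r$ fails. For fixed $d$, $M\to\infty$ and $\sqrt{\log D}\le\mu^2r/D\le M^{1/6}$, we determine this probability up to a factor $1+o(1)$. For small $\mu$ the formula is uniform in $\mu$ and explicit in terms of an extremal band-limited function. For arbitrary fixed $\mu\in(0,1)$ it contains an implicitly defined function of $r/D$, and shows that the transition to stable sampling has a Gumbel profile on the scale $D$. For $r\ge C_0(d)D\log D$ we obtain the joint limit law of the extreme eigenvalues of the associated Toeplitz-like matrix, and hence the fluctuations of its condition number.

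## 1. Introduction

Fitting a trigonometric polynomial to scattered data is a standard way to recover a signal or an image. The computation is stable when the sum of the squared samples is comparable to the squared norm of the polynomial. In several variables this is hard to verify for a given set of points, so one chooses the points at random and asks how likely they are to work.

Let $\mathcal P_M$ be the space of trigonometric polynomials on $[0,1]^d$ with frequencies in $[-M,M]^d\cap\mathbb Z^d$. Its dimension is $D=(2M+1)^d$. For independent uniform points $x_1,\dots,x_r$ we consider the sampling inequality

$$(1-\mu)r\|p\|_2^2\le\sum_{j=1}^r|p(x_j)|^2\le(1+\mu)r\|p\|_2^2\qquad\forall p\in\mathcal P_M. \tag{1}$$

It says that the matrix $\mathcal T_{kl}=\sum_je^{-2\pi i(k-l)\cdot x_j}$ has its spectrum in $[(1-\mu)r,(1+\mu)r]$. Throughout we write

$$\rho=r/D,\qquad n=\rho\mu^2 .$$

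Bass and Gröchenig [2, Theorem 1.2] proved that (1) fails with probability at most $Ae^{-Br\mu^2/(1+\mu)}$, where $A$ and $B$ depend on $M$ and $d$. It is now known that $O(\mu^{-2}D\log D)$ points suffice [10, 12]. The standard estimate today comes from the matrix Chernoff inequality [14] (see [6] and the survey [8]):

$$\mathbb P\big((1)\text{ fails}\big)\le2De^{-\rho h(\mu)},\qquad h(\mu)=(1+\mu)\log(1+\mu)-\mu . \tag{2}$$

Tucci and Whiting [15] studied the case of bounded $\rho$, where (1) fails with high probability. The work closest to ours in method is that of Sen and Virág [13], who found the leading term of the top eigenvalue of a Toeplitz matrix with independent entries; see also [11].

Our aim is to replace the upper bounds on the failure probability by an asymptotic equality.

**Description of Results.** Let $V$ be the space of real functions in $L^2(\mathbb R^d)$ with spectrum in $[-\frac12,\frac12]^d$. Put $\Phi_\mu(t)=\mu^{-2}(e^{\mu t}-1-\mu t)$, $\Phi_0(t)=t^2/2$, and

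$$\beta(\mu)=\inf_{f\in V,\ \|f\|_2=1}\ \sup_{\theta\ge0}\Big(\theta-\int\Phi_\mu(\theta f^2)\Big),\qquad I(\mu)=\mu^2\beta(\mu). \tag{3}$$

Negative values of $\mu$ will describe the lower inequality in (1). In both theorems $d$ is fixed, $M\to\infty$, and the asymptotics are uniform in the range

$$\sqrt{\log D}\le n\le M^{1/6}. \tag{4}$$

This range contains the transition, where $n\asymp\log D$, and reaches failure probabilities as small as $\exp(-cM^{1/6})$. The sign $\sim$ means that the ratio tends to $1$.

**Theorem 1.1.** *Fix $\mu\in(0,1)$. There is a positive function $q_\mu$, independent of $M$, such that in the range (4)*

$$\mathbb P\big((1)\text{ fails}\big)\sim1-e^{-Dq_\mu(\rho)} .$$

*Moreover, $q_\mu(\rho+t)/q_\mu(\rho)\to e^{-tI(\mu)}$ as $\rho\to\infty$, locally uniformly in $t\in\mathbb R$.*

For small tolerances we identify this function. We may then also let $\mu$ tend to zero at any speed, and use different tolerances on the two sides.

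**Theorem 1.2.** *There are $\mu_0=\mu_0(d)>0$ and a continuous function $\alpha>0$ on $[-\mu_0,\mu_0]$, given by (12) below, with the following property. Put*

$$q(\rho,\mu)=\alpha(\mu)\,(\rho\mu^2)^{(d-1)/2}\,e^{-\rho I(\mu)} .$$

*Uniformly for $\mu,\mu'\in(0,\mu_0]$ with $\frac12\le\mu'/\mu\le2$, and in the range (4), the inequality*

$$(1-\mu')r\|p\|_2^2\le\sum_{j=1}^r|p(x_j)|^2\le(1+\mu)r\|p\|_2^2\qquad\forall p\in\mathcal P_M$$

*fails with probability $(1+o(1))\big(1-e^{-Dq(\rho,\mu)-Dq(\rho,-\mu')}\big)$. For $\mu\le\mu_0$ one may take $q_\mu(\rho)=q(\rho,\mu)$ in Theorem 1.1.*

Already the exponent improves on (2). We have $I(\mu)>h(\mu)$ on $(0,1)$, and $I(\mu)/h(\mu)\to\gamma^{-d}$ as $\mu\to0$. Here $\gamma\approx0.687$ is the maximum of $\|f\|_4^4$ on the unit sphere of $V$ for $d=1$ [9, 13]. The exact prefactor locates the required number of samples to within $o(D)$.

**Corollary 1.3.** *Fix $\mu\in(0,1)$. There are numbers $b_M\sim\log D$ such that*

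$$r=\frac D{I(\mu)}\big(b_M+t+o(1)\big)\quad\Longrightarrow\quad\mathbb P\big((1)\text{ holds}\big)\to e^{-e^{-t}}\qquad(t\in\mathbb R).$$

*If $\mu\le\mu_0$, one may take $b_M=\log D+\frac{d-1}2\log\frac{\log D}{\beta(\mu)}+\log\alpha(\mu)$.*

**The Law of the Condition Number.** Let $r\ge C_0D\log D$ with $C_0=C_0(d)$ large. For large $M$, continuity gives $\mu_\pm\in(0,\mu_0/2]$ with $Dq(\rho,\pm\mu_\pm)=1$ and $\rho I(\pm\mu_\pm)\sim\log D$. Let $W_+,W_-$ be independent with distribution function $e^{-e^{-t}}$. The next result needs no upper bound on $r$.

**Corollary 1.4.** *If $M\to\infty$ and $r\ge C_0D\log D$, then*

$$\Big(\rho I'(\mu_+)\big(\tfrac{\lambda_{\max}(\mathcal T)}r-1-\mu_+\big),\ \rho|I'(-\mu_-)|\big(1-\mu_--\tfrac{\lambda_{\min}(\mathcal T)}r\big)\Big)\to(W_+,W_-)$$

*in distribution. In particular, if $r/(D\log D)\to\infty$, the condition number satisfies*

$$\sqrt{2\gamma^{-d}\rho\log D}\,\Big(\kappa(\mathcal T)-\frac{1+\mu_+}{1-\mu_-}\Big)\to W_++W_- \quad\text{in distribution.}$$

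The proofs show that failure is caused by an excess or a deficit of points in one small region, with a profile determined by (3). Section 2 contains a localization lemma, and Section 3 treats the extremal problem. Section 4 describes the typical failure on a small torus. In Section 5 we compute its probability for small $\mu$, and in Section 6 we prove a ratio theorem for all $\mu$. Section 7 assembles the small tori and proves the results above.

## 2. Rescaling and Localization

Constants $c,C>0$ depend only on $d$ and on quantities declared fixed. Asymptotic statements are proved along arbitrary sequences of parameters. They are therefore uniform, and we may pass to subsequences.

Let $\mathbb T_\ell=\mathbb R^d/\ell\mathbb Z^d$ and $\mathbb T_\infty=\mathbb R^d$, with Lebesgue measure and $L^2$-norm $\|\cdot\|$. We regard a real measure $\sigma$ on $\mathbb T_\ell$ also as a periodic measure on $\mathbb R^d$. Let $\Lambda_b(\sigma)$ be the supremum of $\int p^2d\sigma$ over real $p$ on $\mathbb T_\ell$ with $\|p\|=1$ and spectrum in $[-b/2,b/2]^d$.

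For $L$ odd or infinite, let $V_L$ be the real subspace of $L^2(\mathbb T_L)$ with spectrum in $[-\frac12,\frac12]^d$. Its reproducing kernels $k_x$ have norm $1$, so $\|f\|_\infty\le\|f\|$. The operator

$$A_\sigma=\int k_x\otimes k_x\,d\sigma(x)$$

on $V_L$ has quadratic form $\int f^2d\sigma$. We list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. Put $N=2M+1$ and $\xi=\sum_j\delta_{Nx_j}$. Dilating and taking real and imaginary parts, we see that $\mathcal T/r$ has the same eigenvalues as $A_\xi/\rho$ on $V_N$.

Let $[F]_x$ be the $C^{d+2}$-norm of $F$ on $x+[-1,1]^d$, and put

$$|\sigma|_x=\sup\Big\{\Big|\int F\,d\sigma\Big|:\ \operatorname{supp}F\subset x+(-1,1)^d,\ [F]_x\le1\Big\},\qquad\|\sigma\|_*=\sup_x|\sigma|_x .$$

A partition of unity gives $\|\sigma\|_*\le C\sup_{i\in\mathbb Z^d}|\sigma|_i$ and the first of the inequalities

$$\Big|\int F\,d\sigma\Big|\le C\|\sigma\|_*\int[F]_x\,dx,\qquad\int[p]_x^2\,dx\le C\|p\|^2 . \tag{5}$$

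The second holds for $p$ with spectrum in $[-1,1]^d$, by Sobolev's inequality. Hence $\|A_\sigma\|\le C\|\sigma\|_*$. Sums of $[F]_x$ or $[F]_x^2$ over a $1$-separated set are at most $C$ times the corresponding integrals.

The following lemma is a band-limited version of IMS localization [7].

**Lemma 2.1.** *Let $\delta>0$ be sufficiently small, $a=\delta^{-3/2}$, $0<b\le1$ and $0<t\le2$. Consider only tori of side at least $2a$, possibly infinite, and measures with $\|\cdot\|_*\le1/\delta$. If $\Lambda_b(\sigma)>t$, there is a nonempty open set $\mathcal Y(\sigma)$ with the following property. Whenever $y\in\mathcal Y(\sigma)$ and a measure $\sigma'$, on any such torus, agrees with $\sigma$ on $y+(-a,a)^d$, we have*

$$\Lambda_{b+\delta}(\sigma')>t-\delta .$$

*The map $\sigma\mapsto\mathcal Y(\sigma)$ commutes with translations.*

*Proof.* Fix a Schwartz function $\chi_1\in V$ of norm $1$ and put $\chi(x)=\delta^{d/2}\chi_1(\delta x)$. Let $\psi$ be a cutoff with bounded derivatives, supported in $(-a,a)^d$ and equal to $1$ on $[-a/2,a/2]^d$. For $p$ as in the definition of $\Lambda_b(\sigma)$, define on $\mathbb R^d$

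$$F_y=p\,\chi(\cdot-y),\qquad F_y^1=(1-\psi(\cdot-y))F_y,\qquad e_y=\frac{C_1}\delta\int[F_y]_x\,dx\int[F_y^1]_x\,dx .$$

By (5), the Cauchy–Schwarz inequality and Young's convolution inequality,

$$\int_{\mathbb T_\ell}e_y\,dy\le\frac C\delta\int[\chi]_x\,dx\int_{|x|\ge a/2-1}[\chi]_x\,dx\le\delta ,$$

since $\chi_1$ decays rapidly and $\delta a=\delta^{-1/2}$. Put $\tau=t-\delta$, and let $\mathcal Y(\sigma)$ consist of all $y$ for which some $p$ satisfies

$$\int_{\mathbb R^d}F_y^2\,(d\sigma-\tau\,dx)>e_y . \tag{6}$$

The left side has integral $\int p^2d\sigma-\tau$ over $y\in\mathbb T_\ell$. For a suitable $p$ this exceeds $\delta$, so $\mathcal Y(\sigma)\ne\emptyset$.

Let $\tilde F$ be the periodization of $F_y$ on the torus of $\sigma'$. Its spectrum lies in the cube of side $b+\delta$. To compare $\int\tilde F^2(d\sigma'-\tau\,dx)$ with the left side of (6), split $F_y=(F_y-F_y^1)+F_y^1$. The square of the first part contributes equally to both. Every other term contains $F_y^1$, and by (5) these terms total at most $e_y$ if $C_1$ is large. Hence $\int\tilde F^2(d\sigma'-\tau\,dx)>0$. ∎

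## 3. The Extremal Problem

Let $\Theta=6(3/2)^d$, $\mu_1=1/(4\Theta)$ and $-\mu_1\le\mu\le1$. We abbreviate $\Phi=\Phi_\mu$. For a unit vector $f\in V_L$ put

$$J(f)=J_\mu(f)=\max_{0\le\theta\le\Theta}\Big(\theta-\int\Phi(\theta f^2)\Big),\qquad\beta_L=\beta_L(\mu)=\inf_fJ(f).$$

The function $J$ is Lipschitz in $(\mu,f)$, uniformly in $L$.

On $[0,\Theta]$ we have $\frac38t^2\le\Phi(t)\le\frac23t\Phi'(t)$. Since $\|k_0\|_4^4\ge(2/3)^d$, the first inequality gives $\beta_L\le\frac23(3/2)^d<\Theta/3-1$. The second gives $J(f)\ge\Theta/3$ whenever the maximum is attained at $\Theta$. So the restriction on $\theta$ does not affect the infimum, and $\beta_\infty=\beta$.

If $J(f)<\Theta/3$, we denote the maximizing parameter by $\theta$ and attach to $f$ the objects

$$v=e^{\mu\theta f^2},\quad w=\Phi'(\theta f^2),\quad A=A(f)=A_w,\quad\Sigma=A_{vf^2},$$

$$s^2=\int vf^4,\qquad\Sigma_0=\Sigma-s^{-2}\,\Sigma f\otimes\Sigma f .$$

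Maximality gives $\int wf^2=1$. It follows that $\theta$, $s$ and $\|f\|_\infty$ lie between positive constants. The traces of $A$ and $\Sigma$ are bounded.

For a function $u\ge0$ let $H(u)=\int\Phi^*(u)$, where $\Phi^*(z)=\sup_{t\ge0}(zt-\Phi(t))$. Then $H(w)=J(f)$, and for every unit vector $g$

$$J(g)\le H(u)+\Theta\Big(1-\int ug^2\Big)_+ . \tag{7}$$

**Lemma 3.1.** $|\beta_L-\beta|\le CL^{-1/2}$.

*Proof.* We may assume that $\delta=L^{-1/2}$ is small. Take $f\in V_L$ with $J(f)\le\beta_L+\delta$. Since $\Lambda_1(w)\ge1$, Lemma 2.1 gives a cube such that the restriction of $w$ to it, viewed on $\mathbb R^d$, has $\Lambda_{1+\delta}>1-2\delta$. Dilation by $1+\delta$ yields $u$ with $\Lambda_1(u)>1-2\delta$ and $H(u)\le(1+\delta)^dJ(f)$. By (7), $\beta\le\beta_L+C\delta$. For the converse, start on $\mathbb R^d$ and place the cube in the torus of side $L/(1+\delta)$. ∎

A sequence of unit vectors $f\in V_L$ is *almost minimizing* if $L\to\infty$ (we allow $L=\infty$) and $J(f)-\beta_L\to0$. To compare different $L$, we restrict functions to $[-L/2,L/2)^d$ and extend them by zero. The next proof is a splitting argument in the manner of Brezis and Lieb [5].

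**Lemma 3.2.** *(a) After translations, every almost minimizing sequence has a subsequence along which $\mu$ converges and $f$ converges to a minimizer in $V$. The convergence holds in $L^2$, and locally uniformly with all derivatives. The operators $A$ and $\Sigma$ converge in trace norm.*

*(b) If $f$ is a minimizer in any $V_L$, then $Af=f$ and $\lambda_1(A)=1>\lambda_2(A)$.*

*Proof.* (a) Index the sequence by $k$, and translate so that $|f_k(0)|\ge c$. By Bernstein's inequality we may assume that $f_k\to f$ locally with all derivatives, and that the parameters converge to $\mu$ and $\theta$. Then $f\in V$ and $0<\|f\|\le1$. Put $w=\Phi'(\theta f^2)$.

Suppose that $\|f\|<1$. The reproducing kernels of $V_L$ converge in $L^2$ to those of $V$, so the orthogonal projections $P_Lf$ converge to $f$. Let $g_k=f_k-P_{L_k}f$, so that $\|g_k\|^2\to1-\|f\|^2$. Let $u_k$ be the restriction of $w_k$ to the complement of a ball whose radius grows sufficiently slowly. Then

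$$\int wf^2+\int u_kg_k^2\to1,\qquad H(w)+H(u_k)\to\beta .$$

If $\int wf^2<\|f\|^2$, then eventually $\int u_kg_k^2\ge\|g_k\|^2$. By (7), $H(u_k)\ge\beta_{L_k}$, which forces $H(w)=0$ and contradicts $f\ne0$.

Hence $\int wf^2\ge\|f\|^2$ and $H(w)\ge\beta$. So $H(u_k)\to0$. As $\Phi^*(z)\ge cz^2$ for bounded $z$, we get $\|u_k\|\to0$ and $\int wf^2=1$. Now (7) gives $\beta\le H(\|f\|^2w)<H(w)\le\beta$, a contradiction.

Thus $\|f\|=1$ and $f_k\to f$ in $L^2$. Then $w_k$ and $v_kf_k^2$ converge in $L^1$, and the remaining claims follow.

(b) Let $g$ be a unit vector with $\langle Ag,g\rangle\ge1$. By (7), $\beta_L\le J(g)\le H(w)=\beta_L$. Equality forces $w=\Phi'(\theta_gg^2)$, and hence $g^2=f^2$. In particular $\lambda_1(A)=1$ and $Af=f$. A two-dimensional top eigenspace would contain such a $g$ vanishing at a point where $f$ does not. ∎

Consequently, along an almost minimizing sequence, $\lambda_1(A)\to1$, $\lambda_2(A)\le1-c$, and a top eigenvector is $f+o(1)$.

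For $\mu>0$ and $t>0$ we have $\Phi_\mu(t)>\Phi_0(t)$. Also $\Phi_\mu(\theta f^2)<f^2\Phi_\mu(\theta)$ where $0<f^2<1$. Since the infima are attained, we obtain

$$\beta(\mu)<\beta(0),\qquad I(\mu)>h(\mu)\qquad(0<\mu\le1). \tag{8}$$

For $\mu=0$, the supremum in (3) equals $1/(2\|f\|_4^4)$. The resulting $L^4$ problem in one variable goes back to Garsia, Rodemich and Rumsey [9]. We claim no novelty for the uniqueness of its solution, but include a proof together with the spectral information we need.

**Lemma 3.3.** *Let $\mu=0$ and $L=\infty$. Then $\beta(0)=1/(2\gamma^d)$, $\theta=\gamma^{-d}$, and the minimizer is unique up to sign and translation. The eigenvalues of $A$ are $1$ (simple), $\frac13$ (with multiplicity $d$), and numbers in $[0,\frac16]$.*

*Proof.* **Step 1.** Let $d=1$. We know that $\gamma\ge2/3$. A maximizer of $\|f\|_4$ satisfies $A_{f^2}f=\gamma f$, and differentiation gives $A_{f^2}f'=\frac\gamma3f'$. Since $\operatorname{tr}A_{f^2}=1$, all other eigenvalues are at most $1-4\gamma/3\le\gamma/6$. As $A=\gamma^{-1}A_{f^2}$, this proves the spectral claim.

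**Step 2.** Since $\|f\|_4^2=\|\hat f*\hat f\|$, the even function $f_0$ with $\hat f_0=|\hat f|$ is also a maximizer. The equation $\gamma\hat f=\hat f*\hat f*\hat f$ on $[-\frac12,\frac12]$ shows that $\hat f$ is continuous there. Applied to $f_0$, it shows that $\hat f_0>0$ on the whole interval, because $\hat f_0*\hat f_0>0$ near $0$.

The equality $|\hat f*\hat f|=\hat f_0*\hat f_0$ now implies that $\arg\hat f(x)+\arg\hat f(y)$ depends only on $x+y$. So the argument is affine, and $f$ is a translate of $\pm f_0$.

**Step 3.** Let $f,g$ be maximizers with nonnegative Fourier transforms, and put $b=\langle f,g\rangle$. We have $\hat f\le\gamma^{-1}\int|f|^3\le\gamma^{-1/2}$ and $\int\hat f=\|f\|_\infty\ge\gamma^{1/2}$, and likewise for $g$. Integrating $(\gamma^{-1/2}-\hat f)(\gamma^{-1/2}-\hat g)\ge0$ over the interval gives $b\ge2-1/\gamma\ge\frac12$.

On even functions $A_{f^2}$ has trace

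$$\frac12\int f^2\Big(1+\frac{\sin2\pi x}{2\pi x}\Big)dx=\frac12+\frac{f(0)^2}4\le\frac34 .$$

Its second eigenvalue there is therefore at most $\frac34-\gamma\le\gamma/8$. Thus $m=\gamma^{-1}\int f^2g^2\le(1+7b^2)/8$. By Cauchy–Schwarz,

$$(2\gamma b)^2=\Big(\int fg\,(f^2+g^2)\Big)^2\le2\gamma^2m(1+m).$$

Together these inequalities give $(1-b^2)(9-49b^2)\ge0$. Since $b\ge\frac12$, we conclude that $b=1$.

**Step 4.** For $d>1$ write the variable as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. By the case $d=1$, Minkowski's inequality and induction,

$$\int f^4\le\gamma\int\Big(\int f^2dt\Big)^2dx\le\gamma\Big(\int\Big(\int f^4dx\Big)^{1/2}dt\Big)^2\le\gamma^d .$$

Tensor products of maximizers give equality. Conversely, equality in Minkowski's inequality makes $f^2$ a product of a function of $x$ and a function of $t$. By analyticity so is $f$, and the factors must be maximizers. Finally, $A$ is the tensor product of the one-dimensional operators. ∎

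Let $f$ be a minimizer in $V_L$. Define $R=(1-A)^{-1}$ on $f^\perp$, with $Rf=0$, and put

$$K=2\theta R^{1/2}\Sigma_0R^{1/2},\qquad e_i=(1-A)^{1/2}\partial_if,\qquad G_{ik}=\langle e_i,e_k\rangle\quad(1\le i,k\le d).$$

Differentiating $Af=f$ and using $\int vf^3\partial_if=0$, we find

$$(1-A)\partial_if=2\theta\Sigma_0\partial_if,\qquad Ke_i=e_i,\qquad G_{ik}=2\theta\int vf^2\,\partial_if\,\partial_kf . \tag{9}$$

Let $\Pi$ be the orthogonal projection onto $\{f,e_1,\dots,e_d\}^\perp$, and let $\Gamma=\Pi R^{1/2}$.

**Proposition 3.4.** *There are $\mu_0\in(0,\mu_1)$ and $L_0$ such that, for $|\mu|\le\mu_0$ and $L_0\le L\le\infty$, the minimizer is unique up to sign and translation, and*

$$0\le\Pi K\Pi\le2\theta\,\Gamma\Sigma\Gamma^*\le\tfrac12 . \tag{10}$$

*Proof.* Let $\mu\to0$ and $L\to\infty$. By Lemma 3.2, suitably normalized minimizers converge to the function of Lemma 3.3. In the limit $\theta\Sigma=A$, so $R^{1/2}\Sigma f=0$ and $K=2A(1-A)^{-1}$ on $f^\perp$. This operator has $d$ eigenvalues equal to $1$, and all others are at most $\frac25$. With (9) this proves (10).

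The functional $g\mapsto\|g\|^2-\int\Phi(g^2)$ has a critical point at $\sqrt\theta f$, with Hessian $2(1-A-2\theta\Sigma)$. Its third derivative is uniformly bounded on bounded sets. Maximizing along rays gives, for small $g\perp f$,

$$J\big(\sqrt{1-\|g\|^2}\,f+g\big)=J(f)+\theta\langle(1-A-2\theta\Sigma_0)g,g\rangle+O(\|g\|^3). \tag{11}$$

By (9), (10) and the spectral gap, the quadratic term is at least $c\|g\|^2$ if also $g\perp\partial_if$ for all $i$.

Given a second minimizer, choose the sign and translate of $f$ nearest to it. The second minimizer then has the form in (11), with $g\to0$ and $g\perp\partial_if$. Hence $g=0$. ∎

We can now define the constant in Theorem 1.2. In terms of the minimizer in $V$,

$$\alpha(\mu)=\frac{(\theta/\pi)^{d/2}}{\theta s\sqrt{2\pi}}\left(\frac{\det G}{\det(1-\Pi K\Pi)}\right)^{1/2}, \tag{12}$$

where the denominator is a Fredholm determinant. By Lemma 3.2, uniqueness and (9), $\alpha$ is positive and continuous. The same expression formed in $V_L$ converges to $\alpha$, uniformly in $\mu$.

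## 4. Large Deviations on Small Tori

Let $\xi$ now be a Poisson process of intensity $\rho$ on $\mathbb T_L$, with $L$ finite. For $0<|\mu|\le1$ put

$$T=A_\xi,\qquad\nu=\frac{\xi-\rho\,dx}{\rho\mu},\qquad X=A_\nu=\frac{T-\rho}{\rho\mu},\qquad E=\{\lambda_1(X)>1\}.$$

The event $E$ is the failure of the upper sampling inequality if $\mu>0$, and of the lower one if $\mu<0$.

If the intensity is changed to $\rho v$, then $\nu$ has mean $w=(v-1)/\mu$. The exponential formula for Poisson processes reads

$$\log\mathbb E\exp\Big(n\int F\,(d\nu-w\,dx)\Big)=n\int v\,\Phi(F). \tag{13}$$

**Lemma 4.1.** *If $0\le v\le C$, then $\mathbb P(|\nu-w|_x>t)\le Ce^{-cn\min(t,t^2)}$. Hence, on any torus of side $\ell\ge2$,*

$$\mathbb P(\|\nu-w\|_*>t)\le C\ell^de^{-cn\min(t,t^2)} .$$

*Proof.* Expanding test functions in Fourier series on $\Delta=x+(-1,1)^d$ gives

$$|\nu-w|_x\le C\sup_{k\in\mathbb Z^d}\frac1{1+|k|}\Big|\int_\Delta e^{\pi ik\cdot y}(d\nu-w\,dy)\Big| .$$

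By (13) and Markov's inequality, the $k$th term exceeds $t$ with probability at most $4e^{-cn(1+|k|)\min(t,t^2)}$. We may assume $n\min(t,t^2)\ge1$ and sum over $k$. ∎

For $f$ with $J(f)<\Theta/3$, let $\mathbb P_f$ be the Poisson law with intensity $\rho v$, where $v$ is attached to $f$ as in Section 3. Put

$$Y=\sqrt n\,(X-A)f,\qquad Z=\sqrt n\,\langle Y,f\rangle=n(\langle Xf,f\rangle-1).$$

Then

$$d\mathbb P/d\mathbb P_f=e^{-nJ(f)-\theta Z}. \tag{14}$$

We need a uniform local limit theorem. The smoothing argument is classical [4], and part (c) is a version of the theorem of Bahadur and Ranga Rao [1].

**Lemma 4.2.** *Let $n\to\infty$, and let $f$ be almost minimizing.*

*(a) Let $\omega$ be a fixed continuous integrable function with compactly supported Fourier transform. If $g\in V_L$, $\|fg\|=O(1)$ and $\|g\|_\infty=o(\sqrt n)$, then*

$$s\sqrt{2\pi n}\ \mathbb E_f\big[\omega(Z)e^{i\langle Y,g\rangle}\big]=e^{-\langle\Sigma_0g,g\rangle/2}\int\omega+o(1).$$

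*(b) Under any intensity between $c\rho$ and $C\rho$, we have $\sup_z\mathbb P(z\le Z\le z+1)\le Cn^{-1/2}$.*

*(c) For bounded $z$, we have $\mathbb P(Z>z)\sim e^{-nJ(f)-\theta z}/(\theta s\sqrt{2\pi n})$.*

*Proof.* With $\hat\omega(t)=\int\omega(z)e^{-itz}dz$, the expectation in (a) equals

$$\frac1{2\pi\sqrt n}\int\hat\omega(\tau/\sqrt n)\ \mathbb E_fe^{i\langle Y,\tau f+g\rangle}\,d\tau .$$

For fixed $\tau$, (13) shows that the characteristic function is $\exp(-\frac12\langle\Sigma(\tau f+g),\tau f+g\rangle)+o(1)$. For $|\tau|\le C\sqrt n$ its modulus is

$$\exp\Big(-\rho\int v\Big(1-\cos\frac{\mu(\tau f^2+fg)}{\sqrt n}\Big)\Big)\le e^{-c\tau^2+C\|fg\|^2}.$$

Here we used $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$, and kept the first term only on the set where $Cf^2\le1$. By Lemma 3.2, the integral of $f^4$ over that set is bounded below. Dominated convergence and a Gaussian integration prove (a).

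Now take $\omega$ strictly positive, for instance a sum of two translated Fejér kernels. The modulus bound, applied to translates of $\omega$, gives (b).

Apply (a) to $\omega(z)e^{itz}$ with $g=0$. By Lévy's continuity theorem, $s\sqrt{2\pi n}$ times the $\mathbb P_f$-law of $Z$ converges vaguely to Lebesgue measure. Together with (b) and (14), this gives (c). ∎

The next lemma describes a typical failure. The idea of discarding all but boundedly many sites is taken from Sen and Virág [13].

**Lemma 4.3.** *Let $L\to\infty$ with $L\le n^7$.*

*(a) If $\mu\ge-\mu_1$, then $\mathbb P(E)=e^{-n(\beta(\mu)+o(1))}$. Moreover, for some $\varepsilon\to0$, with conditional probability $1-o(1)$ given $E$ there is a unit vector $f$ such that*

$$J(f)\le\beta_L+\varepsilon,\qquad\|X-A(f)\|\le\varepsilon . \tag{15}$$

*(b) If $-1\le\mu<0$, then $\mathbb P(E)\le e^{-n(\beta(0)-o(1))}$.*

*Proof.* **Step 1.** Fix $\eta\in(0,1)$, and call a lattice point $i$ exceptional if $|\nu|_i>\eta$. Among $3^dm$ lattice points there are $m$ with disjoint cubes. By Lemma 4.1 and independence, the probability of $3^dm$ exceptional points is at most $(CL^de^{-cn\eta^2})^m$. So outside an event of probability $e^{-\Theta n}$, there are at most $C(\eta)$ exceptional points and $\|\nu\|_*\le C$.

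Let $\sum_i\phi(\cdot-i)=1$ be a smooth partition of unity with $\phi$ supported in $(-1,1)^d$. The nonexceptional points contribute at most $C\eta$ to $\|X\|$. The functions $\phi\,g(\cdot+i)^2$, for unit vectors $g$, are bounded in $C^{d+3}$. They therefore have arbitrarily fine finite nets in $C^{d+2}$, independent of $L$.

Record the exceptional points and, at each of them, the rounded $\nu$-integrals of the functions in such a net. With a sufficiently fine net and rounding, this divides the remaining realizations into at most $L^{C(\eta)}=e^{o(n)}$ classes, in each of which $X$ varies by at most $C\eta$.

**Step 2.** For each class fix a top unit eigenvector $f$ of one of its members. On the intersection of the class with $E$ we have $\langle Xf,f\rangle>1-C\eta$. By (13), this has probability at most $e^{-n(J(f)-C\eta)}$. For $\mu<0$ we may use $J_0$ here, since $\Phi_\mu\le\Phi_0$ on $[0,\infty)$. This proves (b) and the upper bound in (a). Lemma 4.2(c), applied to a minimizer, gives

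$$\mathbb P(E)\ge cn^{-1/2}e^{-n\beta_L}.$$

Fix $\varepsilon\in(0,1)$ and take $\eta$ much smaller than $\varepsilon^2$. The classes with $J(f)>\beta_L+\varepsilon$ are then negligible. For any other class, (14) and Lemma 4.1 give

$$\mathbb P\big(\langle Xf,f\rangle>1-C\eta,\ \|X-A(f)\|>\varepsilon\big)\le CL^de^{-n(\beta_L-C\eta+c\varepsilon^2)} .$$

The sum of these bounds is negligible too. Finally let $\varepsilon\to0$ slowly. ∎

## 5. The Exact Probability for Small Tolerances

We use Laplace's method around a manifold of minimizers, in the spirit of Bolthausen [3]. Here the manifold consists of translates, and stationarity accounts for its volume.

**Proposition 5.1.** *If $0<|\mu|\le\mu_0$, $n\to\infty$ and $n^3\le L\le n^7$, then $\mathbb P(E)\sim L^dq(\rho,\mu)$.*

*Proof.* Let $f$ be a minimizer in $V_L$ and put $f_y=f(\cdot-y)$. We may assume that $\mu$, $f$ and the attached objects converge.

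**Step 1: The location of the failure.** By Lemmas 4.3 and 3.2 and uniqueness, there is $\varepsilon\to0$, with $\varepsilon\ge n^{-1/3}$, such that

$$E^*=E\cap\big\{\min_y\|X-A(f_y)\|\le\varepsilon\big\}$$

satisfies $\mathbb P(E^*)\sim\mathbb P(E)$.

Put $S(y)=\langle Xf_y,f_y\rangle$ and $S_0(y)=\langle Af_y,f_y\rangle$. Then $\|S-S_0\|_{C^2}\le C\|X-A\|$. The function $S_0$ has Hessian $-2G$ at $0$ and bounded third derivatives. By the spectral gap and the convergence of $f$,

$$1-S_0(y)\ge c(1-\langle f_y,f\rangle^2)\ge c\min(1,|y|^2).$$

So when $\|X-A\|=o(1)$, the function $S$ has a unique maximum point $\hat y$, and $\hat y=o(1)$. Define $U\in\mathbb R^d$ by $U_i=\langle Y,\partial_if\rangle$. Since $\nabla S(0)=-2n^{-1/2}U$, we obtain

$$\sqrt n\,\hat y=-(G+o(1))^{-1}U . \tag{16}$$

By translation, $\hat y$ is defined on all of $E^*$. By stationarity it is uniformly distributed given $E^*$. Put $\Omega=[-\frac12,\frac12]^d$ and $F=E^*\cap\{\sqrt n\,\hat y\in\Omega\}$. Then (14) gives

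$$\mathbb P(E^*)=L^dn^{d/2}\,\mathbb P(F)=L^dn^{d/2}e^{-n\beta_L}\,\mathbb E_f[e^{-\theta Z}1_F]. \tag{17}$$

On $F$ we have $\|X-A\|\le\varepsilon'$ for a deterministic $\varepsilon'\to0$.

**Step 2: The eigenvalue.** Let $\lambda=\lambda_1(X)$, and let $X^\perp,Y^\perp$ be the compression of $X$ and the projection of $Y$ to $f^\perp$. When $\|X-A\|=o(1)$, the Schur complement formula gives

$$n(\lambda-1)=Z+\langle(\lambda-X^\perp)^{-1}Y^\perp,Y^\perp\rangle=Z+(1+o(1))\langle RY,Y\rangle . \tag{18}$$

Since $U_i=\langle R^{1/2}Y,e_i\rangle$, we have

$$\langle RY,Y\rangle=U\cdot G^{-1}U+Q,\qquad Q=\|\Gamma Y\|^2 .$$

**Step 3: The joint law of $(Z,U,Q)$.** Let $\zeta$ be an independent standard Gaussian vector in $V_L$. The random function $\Gamma^*\zeta$ has bounded variance at every point. Hence $\mathbb E\|f\,\Gamma^*\zeta\|^2\le C$ and $\mathbb E\|\Gamma^*\zeta\|_p^p\le C_pL^d$. Nikolskii's inequality $\|g\|_\infty\le C\|g\|_p$, with $p>28d$, shows that $\|\Gamma^*\zeta\|_\infty\le n^{1/4}$ with probability $1-o(1)$.

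Apply Lemma 4.2(a) to $g=t\cdot\nabla f+\sqrt{2u}\,\Gamma^*\zeta$, where $t\in\mathbb R^d$ and $u\ge0$. We take $\omega$ to be a modulation of the positive function used in that proof, so the left side is bounded uniformly in $g$. Averaging over $\zeta$ and using (9), we obtain

$$s\sqrt{2\pi n}\ \mathbb E_f\big[\omega(Z)e^{it\cdot U-uQ}\big]\to e^{-t\cdot Gt/(4\theta)}\prod_k(1+u\kappa_k/\theta)^{-1/2}\int\omega ,$$

where the $\kappa_k$ are the eigenvalues of the limit of $\Pi K\Pi$.

By the continuity theorem, $s\sqrt{2\pi n}$ times the law of $(Z,U,Q)$ converges vaguely to a product measure. Its factors are Lebesgue measure, the law of $U_\infty\sim N(0,G/(2\theta))$, and the law of $Q_\infty=\sum_k\kappa_k\zeta_k^2/(2\theta)$ with independent standard normal $\zeta_k$.

**Step 4: Uniform integrability.** We claim that, uniformly in $z$,

$$\mathbb E_f\big[e^{3\theta Q/2};\ z\le Z\le z+1,\ \|X-A\|\le\varepsilon'\big]\le Cn^{-1/2}. \tag{19}$$

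We linearize the square by a Gaussian integral. Let $g=\sqrt{3\theta}\,\Gamma^*\zeta$, so that $\mathbb E_\zeta e^{\langle Y,g\rangle}=e^{3\theta Q/2}$. The weight $e^{\langle Y,g\rangle}$ shifts $g$ by $3\theta\Gamma^*\Gamma Y$. On the event in (19), this shift has sup norm at most $C\varepsilon'\sqrt n$. Therefore

$$e^{3\theta Q/2}\le2\,\mathbb E_\zeta\big[e^{\langle Y,g\rangle};\ \|g\|_\infty\le n^{1/4}+C\varepsilon'\sqrt n\big].$$

Fix $g$ in this set. By (13), $\mathbb E_fe^{\langle Y,g\rangle}\le\exp((\frac12+o(1))\langle\Sigma g,g\rangle)$. Tilting $\mathbb P_f$ by $e^{\langle Y,g\rangle}$ produces the intensity $\rho ve^{\mu fg/\sqrt n}$, to which Lemma 4.2(b) applies. So the left side of (19) is at most

$$Cn^{-1/2}\det\big(1-(3+o(1))\theta\,\Gamma\Sigma\Gamma^*\big)^{-1/2}.$$

By (10), the operator subtracted here has norm at most $\frac34+o(1)$. Its trace is bounded, and (19) follows.

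On $F$, (16) shows that $U$ is bounded, and (18) gives $Z\ge-(1+o(1))Q-C$. Hence $e^{-\theta Z}\le Ce^{3\theta Q/2}e^{-c(|Z|+Q)}$ on $F$. Summing (19) over integers $z$, we see that the part of the expectation in (17) with $|Z|+Q>t$ is at most $Ce^{-ct}n^{-1/2}$.

**Step 5: Conclusion.** By Lemma 4.1, $\mathbb P_f(\|X-A\|>\varepsilon)=o(n^{-1/2})$. Outside this event, and for bounded $(Z,U,Q)$, (16) and (18) identify $F$ with

$$\{U\in G\Omega,\ Z+U\cdot G^{-1}U+Q>0\},$$

up to an $o(1)$-neighbourhood of the boundary. The boundary is null for the limit measure. Steps 3 and 4 therefore give

$$s\sqrt{2\pi n}\ \mathbb E_f[e^{-\theta Z}1_F]\to\frac1\theta\,\mathbb E\big[e^{\theta U_\infty\cdot G^{-1}U_\infty};U_\infty\in G\Omega\big]\ \mathbb Ee^{\theta Q_\infty}=\frac{(\theta/\pi)^{d/2}(\det G)^{1/2}}{\theta\prod_k(1-\kappa_k)^{1/2}} .$$

Insert this in (17). Since $n(\beta_L-\beta)\to0$ by Lemma 3.1, the proposition follows. ∎

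## 6. A Ratio Theorem for Arbitrary Tolerances

For $\mu>\mu_0$ we do not know that the minimizer is unique or nondegenerate. We avoid the question by letting most of the points select the eigenvector. The remaining points then decide whether the inequality fails.

**Proposition 6.1.** *Fix $\mu\in(0,1)$, and let $L\to\infty$ with $L\le n^7$. If $t=O(1)$ and $z=o(1)$, then*

$$\mathbb P_{\rho+t}\big(\lambda_1(T)>(1+\mu)(\rho+t)+z\big)\sim e^{-tI(\mu)}\,\mathbb P_\rho\big(\lambda_1(T)>(1+\mu)\rho\big),$$

*where the subscript denotes the intensity.*

*Proof.* Write $\rho_1=\rho+t$, $u=(1+\mu)\rho_1+z$, $E_1=\{\lambda_1(T)>u\}$ and $m=\rho^{1/4}$.

**Step 1: The overshoot is small.** Divide $\mathbb T_L$ into cubes $\Delta$ of side $\eta$, where $1/\eta$ is an integer. By (5), $\sum_\Delta|\Delta|\max_\Delta g^2\le1+C\eta$ for unit vectors $g$. So if $\eta$ is a small constant, then on $E_1$ some cube satisfies $\xi(\Delta)\ge(1+\mu/2)\rho_1|\Delta|$.

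Let $k=\lfloor\sqrt m\rfloor$. For $i\ge(1+\mu/2)\rho_1|\Delta|$, the Poisson weights satisfy

$$\mathbb P(\xi(\Delta)=i)\le(1+\mu/4)^{-k}\,\mathbb P(\xi(\Delta)=i-k).$$

Deleting $k$ points lowers $\lambda_1(T)$ by at most $k$. Hence

$$\mathbb P(\lambda_1(T)>u+k\mid\xi(\Delta)=i)\le\mathbb P(E_1\mid\xi(\Delta)=i-k).$$

Summing over $i$ and $\Delta$ gives $\mathbb P(\lambda_1(T)>u+k)\le CL^d(1+\mu/4)^{-k}\,\mathbb P(E_1)=o(\mathbb P(E_1))$.

**Step 2: Thinning.** Write $\xi=\xi'+\xi''$, with independent Poisson processes of intensities $\rho-m$ and $m+t$. Accordingly $T=T'+T''$. Given $\xi$, each point belongs to $\xi''$ independently with probability $(m+t)/\rho_1$.

We use the matrix Bernstein inequality [14, Theorem 1.4]. For independent centered symmetric matrices $B_j$ of size $l$ and norm at most $1$, it states that

$$\mathbb P\Big(\Big\|\sum B_j\Big\|\ge x\Big)\le2l\exp\Big(-\frac{x^2}{2\|\sum\mathbb EB_j^2\|+2x/3}\Big).$$

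Given $\xi$ with $\|T\|\le3\rho$, it yields $\|T''-\frac{m+t}{\rho_1}T\|\le m^{2/3}$ with probability $1-o(1)$.

Let $f'$ be a top unit eigenvector of $T'$, and let $\mathcal G$ be the event

$$|\lambda_1(T')-(1+\mu)(\rho-m)|\le m^{3/4},\qquad\lambda_2(T')\le\lambda_1(T')-c\rho,\qquad J_\mu(f')\le\beta_L+\varepsilon .$$

If $\varepsilon\to0$ slowly enough, then $\mathbb P(E_1\cap\mathcal G)\sim\mathbb P(E_1)$. Indeed, the first condition follows from Step 1 and the bound on $T''$. The other two follow from (15), the remark after Lemma 3.2, and $\|T''\|=o(\rho)$. The event $\mathcal G$ depends only on $\xi'$, and we use the same event for $(t,z)$ and for $(0,0)$.

**Step 3: Conditioning on $\xi'$.** Fix $\xi'\in\mathcal G$. By Lemma 4.1, $\|T''\|\le m\log\rho$ outside an event of probability $e^{-cm\log\rho}$. When this bound holds, the spectral gap gives

$$\lambda_1(T)=\lambda_1(T')+\langle T''f',f'\rangle+O(m^2\log^2\rho/\rho),$$

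and the error is $o(1)$. Define $\mu'$ by $(1+\mu')m=(1+\mu)\rho-\lambda_1(T')$, so that $\mu'\to\mu$. Up to the exceptional event, $E_1$ lies between two events of the form

$$\langle T''f',f'\rangle>(1+\mu')(m+t)+o(1).$$

Apply Lemma 4.2(c) with intensity $m+t$ and tolerance $\mu'$. Uniformly on $\mathcal G$,

$$\mathbb P(E_1\mid\xi')\sim\frac{\exp\big(-(m+t)\mu'^2J_{\mu'}(f')\big)}{\theta s\mu'\sqrt{2\pi m}} .$$

The exceptional event is negligible because the right side exceeds $e^{-Cm}$. The numbers $\theta,s,\mu'$ do not depend on $t$ or $z$, and $\mu'^2J_{\mu'}(f')\to I(\mu)$. Integration over $\mathcal G$ completes the proof. ∎

## 7. From Small Tori to the Sampling Theorem

Let $\mathcal M$ be one of the sets $\{\mu\}$, $\{-\mu'\}$, $\{\mu,-\mu'\}$. Here $\mu,\mu'>0$ are bounded away from $1$ and comparable to each other. Let $\pi_L(\rho,\mathcal M)$ be the probability that $E$ occurs on $\mathbb T_L$ for at least one tolerance in $\mathcal M$.

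**Proposition 7.1.** *Let $n\to\infty$ and $\delta=n^{-2}$, and let $L\asymp n^4$ and $N\ge n^5$ be odd. Put*

$$m_\pm=(N/L)^d\,\pi_L\big(\rho(1\pm\delta)^{-d},(1\mp\delta)\mathcal M\big).$$

*Then*

$$(1-o(1))(1-e^{-m_-})-CN^de^{-cn^3}\le\pi_N(\rho,\mathcal M)\le(1+o(1))(1-e^{-m_+})+CN^de^{-cn^3}.$$

*Proof.* Pack $\lfloor N/\ell\rfloor^d\sim(N/L)^d$ disjoint cubes of side $\ell=L/(1\pm\delta)$ into $\mathbb T_N$. Restricting the process to these cubes and periodizing gives independent Poisson processes on tori of side $\ell$. By Lemma 4.1, all the measures $\nu$ involved have $\|\nu\|_*\le1/\delta$, outside an event of probability $CN^de^{-cn^3}$.

Call a point of a cube *inner* if its distance from the boundary exceeds $a=n^3$. Inner points fill a fraction $1-o(1)$ of each cube and of $\mathbb T_N$. For a stationary random open set $\mathcal Y$ in a torus $\mathbb T$, averaging over translates of a set $W$ gives

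$$\mathbb P(\mathcal Y\cap W\ne\emptyset)\ge\frac{|W|}{|\mathbb T|}\,\mathbb P(\mathcal Y\ne\emptyset). \tag{20}$$

We apply this to the union over $\mathcal M$ of the sets from Lemma 2.1, taken to be empty when the hypotheses of that lemma fail.

For the upper bound let $\ell=L/(1+\delta)$. By (20), a failure on $\mathbb T_N$ yields an inner point of $\mathcal Y$, up to a relative error $o(1)$ and the exceptional event. By Lemma 2.1, one of the small tori then has $\Lambda_{1+\delta}(\nu)>1-\delta$ for some tolerance. After dilation, each of these independent events has probability $\pi_L(\rho(1+\delta)^{-d},(1-\delta)\mathcal M)$. This tends to zero by Lemma 4.3, so their union has probability $(1+o(1))(1-e^{-m_+})$.

For the lower bound let $\ell=L/(1-\delta)$. On each small torus consider the event that, for some tolerance, $\Lambda_{1-\delta}(\nu)>1+\delta$ and the corresponding set $\mathcal Y$ contains an inner point. By (20) its probability is at least

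$$(1-o(1))\,\pi_L\big(\rho(1-\delta)^{-d},(1+\delta)\mathcal M\big)-CL^de^{-cn^3}.$$

These events are independent. Outside the exceptional event, each of them implies $\Lambda_1(\nu)>1$ on $\mathbb T_N$, by Lemma 2.1. ∎

*Proof of Theorems 1.1 and 1.2.* **Step 1: Poisson samples.** Let $N=2M+1$, and let $L=L(\rho)$ be the least odd integer above $n^4$. By (4), the error $De^{-cn^3}$ is $o(\min(1,De^{-Cn}))$ for every fixed $C$. It is therefore negligible below.

For fixed $\mu$ define

$$q_\mu(\rho)=L^{-d}\pi_L(\rho,\{\mu\}).$$

By Proposition 6.1, changing $\rho$ and $\mu$ by factors $1+O(n^{-2})$ changes $\pi_L$ by a factor $1+o(1)$. Proposition 7.1 thus gives

$$\pi_N(\rho,\{\mu\})\sim1-e^{-Dq_\mu(\rho)},\qquad\pi_N(\rho,\{-\mu\})=o(Dq_\mu(\rho)). \tag{21}$$

The second relation uses Lemma 4.3 and (8).

The same argument with $N\sim n^5$ shows that $L^{-d}\pi_L(\rho,\{\mu\})$ is asymptotically independent of the choice of $L\asymp n^4$. The ratio property of $q_\mu$ now follows from Proposition 6.1. For $\mu\le\mu_0$, Proposition 5.1 gives $q_\mu(\rho)\sim q(\rho,\mu)$.

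For Theorem 1.2, decrease $\mu_0$ slightly to leave room for perturbations. On $\mathbb T_L$, the event (15) for the tolerance $\mu$ implies $T\ge(1-\varepsilon\mu)\rho$, because $A(f)\ge0$. This excludes a failure for $-\mu'$. Hence Proposition 5.1 gives $\pi_L(\rho,\mathcal M)\sim L^d\sum_{\tau\in\mathcal M}q(\rho,\tau)$. Since $\alpha$ is continuous and $\beta$ is Lipschitz, Proposition 7.1 yields

$$\pi_N(\rho,\mathcal M)\sim1-\exp\Big(-D\sum_{\tau\in\mathcal M}q(\rho,\tau)\Big). \tag{22}$$

Both (21) and (22) remain true if the parameters on the left are changed by factors $1+O(n^{-2})$.

**Step 2: Exactly $r$ samples.** Take an infinite i.i.d. sequence of uniform points. Let $E^+(k)$ and $E^-(k)$ be the events that the first $k$ points violate the upper and the lower inequality, with the thresholds kept at $(1+\mu)r$ and $(1-\mu')r$. The first event increases with $k$, and the second decreases.

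Independently of the points, couple Poisson variables $r_-\le r_0\le r_+$ with means $r(1-\mu n^{-2})$, $r$ and $r(1+\mu n^{-2})$. Then $r_-\le r\le r_+$ outside an event of probability $2e^{-cD/n^3}\le2e^{-cn^3}$. The sample sizes $r_\pm$ correspond to changes of the intensity and the tolerances by factors $1+O(n^{-2})$.

In Theorem 1.1, (21) therefore gives $\mathbb P(E^+(r))\sim1-e^{-Dq_\mu}$ and $\mathbb P(E^-(r))=o(Dq_\mu)$. If $Dq_\mu$ is bounded, the second probability is negligible. If $Dq_\mu\to\infty$, the first already tends to $1$. This proves the theorem.

In Theorem 1.2, the failure events for $r$ and $r_0$ differ, apart from the exceptional event, by a subset of

$$\big(E^+(r_+)\setminus E^+(r_-)\big)\cup\big(E^-(r_-)\setminus E^-(r_+)\big).$$

By the one-sided cases of (22), this set has negligible relative probability. The two-sided case of (22) completes the proof. ∎

*Proof of Corollary 1.3.* The ratio property implies $\log q_\mu(\rho)\sim-\rho I(\mu)$. It also provides $\rho_M\to\infty$ with $Dq_\mu(\rho_M)\to1$: first choose an integer at which $Dq_\mu\asymp1$, then shift it by a bounded amount. Put $b_M=I(\mu)\rho_M$. For the stated $r$ we have $Dq_\mu(\rho)\to e^{-t}$, and (4) holds. For $\mu\le\mu_0$, solving $Dq(\rho_M,\mu)=1+o(1)$ gives the explicit value. ∎

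*Proof of Corollary 1.4.* For fixed $f$ close to a minimizer,

$$\mu^2J_\mu(f)=\sup_{\vartheta\in\mathbb R}\Big(\vartheta(1+\mu)-\int(e^{\vartheta f^2}-1)\Big),$$

and its derivative in $\mu$ is the maximizing value $\vartheta=\mu\theta$. An increment of $I$ lies between the corresponding increments for the minimizers at its two endpoints. These minimizers depend continuously on $\mu$, up to symmetries. Hence $I'(\mu)=\mu\theta(\mu)$ for $|\mu|<\mu_0$, with $\theta(\mu)$ continuous and $\theta(0)=\gamma^{-d}$.

Increasing $\mu_\pm$ by $t_\pm/(\rho|I'(\pm\mu_\pm)|)$ therefore multiplies $q(\rho,\pm\mu_\pm)$ by $e^{-t_\pm}+o(1)$. We have $\rho\mu_\pm^2\asymp\log D$, and $\mu_+/\mu_-$ is close to $1$ if $C_0$ is large. So Theorem 1.2 applies and gives the limiting joint distribution function $\exp(-e^{-t_+}-e^{-t_-})$.

If $\rho/\log D\to\infty$, then $\mu_\pm\sim(2\gamma^d\log D/\rho)^{1/2}\to0$. Both scale factors are then asymptotic to $(2\gamma^{-d}\rho\log D)^{1/2}$. Expanding $\lambda_{\max}/\lambda_{\min}$ gives the last assertion. ∎

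REMARKS: 1. The number $\mu_0(d)$ comes from a compactness argument, and we have not computed it. For $\mu>\mu_0$ we determine the leading term of $b_M$ and the width and shape of the transition, but not the lower-order terms of $b_M$.

2. For $n>M^{1/6}$ we do not claim an asymptotic equality, but the improved exponent persists as an upper bound. A Poisson variable with integer mean $r$ has median $r$. By monotonicity, each one-sided failure probability is thus at most twice its Poisson counterpart. Lemma 4.3 with $L=N$, together with (8), then shows that (1) fails with probability at most $e^{-(1-o(1))\rho I(\mu)}$ as $M\to\infty$.

## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027, 1960.

[2] R. F. Bass and K. Gröchenig. Random sampling of multivariate trigonometric polynomials. *SIAM J. Math. Anal.*, 36(3):773–795, 2004/05.

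[3] E. Bolthausen. Laplace approximations for sums of independent random vectors. II. Degenerate maxima and manifolds of maxima. *Probab. Theory Related Fields*, 76:167–206, 1987.

[4] L. Breiman. *Probability*. Addison-Wesley, Reading, MA, 1968.

[5] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, 88:486–490, 1983.

[6] A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.

[7] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, Berlin, 1987.

[8] F. Dai, E. Kosov, and V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459, 2026.

[9] A. Garsia, E. Rodemich, and H. Rumsey. On some extremal positive definite functions. *J. Math. Mech.*, 18:805–834, 1969.

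[10] K. Gröchenig, B. M. Pötscher, and H. Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781, 2007.

[11] A. Onatski. Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349, 2025.

[12] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164:60–72, 1999.

[13] A. Sen and B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.*, 41(6):4050–4079, 2013.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[15] G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184, 2012.
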